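\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Act}{\mathcal{F}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\post}{\operatorname{post}}
\newcommand{\Prof}{\mathbb{P}}
\newcommand{\Sim}{\mathbb{T}}
\newcommand{\HD}{H_{\mathsf D}}

\begin{document}
\title{A Direct Completeness Proof for the Logics of Filter Bubbles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The filter bubble logics of Li and Yan describe a fixed finite set of named
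agents, their distances on a finite grid, and the effect of personalized
feeds on their attitudes. We give a short proof that both axiomatizations are
sound and strongly complete. As in the original theorems, the set of atoms is
arbitrary for the static logic and finite for the dynamic logic. The proof
replaces a chain of translations by one truth lemma, and shows that two of
the reduction schemes are redundant.
\end{abstract}

\section{Introduction}

A \emph{filter bubble} is a group whose members are brought or kept close to
each other, and far from everyone else, by personalized feeds.
\citet{liyan2026} formalize this notion in two hybrid logics over a fixed
finite set of named agents. The static system $H_0$ has a modality for each
distance in a finite grid. The dynamic system $\HD$ assumes finitely many
attitudes, computes distances from them, and has a modality $[\Act]$ for each
feed $\Act$ in a given collection. The main result of that paper is that both
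systems are sound and strongly complete (Theorems~2.4 and~4.4 there).

Completeness for dynamic logics of social networks is usually proved by
reduction to a static fragment \citep{christoff2015,baltag2019,baccini2023}.
The proof of Li and Yan, the only one we know for their systems, takes this
route. Three translations remove the update and distance modalities, and a
fourth passes to propositional logic. Each is verified by its own induction.
The frame conditions are encoded in a propositional formula, which has to be
derived in $H_0$. Compactness then produces a static countermodel, whose
relations are finally replaced to obtain a dynamic one.

We prove the same theorems without these steps. From a maximal consistent set
$\Delta$ we read off a structure $M_\Delta$ on the agents. The hybrid and
naming axioms say that the condition $@_i\varphi\in\Delta$ obeys the truth
clauses at agent $i$. Every static axiom is therefore true in $M_\Delta$, and
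this places $M_\Delta$ in the required class of models. The dynamics comes
down to the identity
\[
M_{\{\varphi\,:\,[\Act]\varphi\in\Delta\}}=M_\Delta\otimes\Act,
\]
whose right-hand side is the update of $M_\Delta$ by $\Act$. Since attitudes
determine distances, the identity needs checking only on atoms. One induction
on formulas thus serves both logics, and updates, however deeply nested, add
one case to it. The reduction schemes for nominals and for distance
modalities are not used in this argument, so they can be dropped.

The ingredients are known. Reading a named model off one maximal consistent
set, and obtaining frame conditions by substituting nominals into axioms, are
standard in hybrid logic (\citealp{gargov1993};
\citealp[Section~7.3]{blackburn2001}). The idea of letting an update act on
maximal consistent sets comes from dynamic epistemic logic; see
\citet{gerbrandy1997} and the reduction-free completeness proofs of
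\citet{wangcao2013} and \citet{wangaucher2013}. Our contribution is to combine
them for the present systems. The only result we assume is Lindenbaum's
lemma.

Section~2 proves the truth lemma and the static theorem. Section~3 recalls
network models and their updates, Section~4 proves the dynamic theorem, and
Section~5 sums up. The models, languages and axioms are those of
\citet{liyan2026}.

\section{The static logic}

\subsection{Static network models}

Fix an integer $m\geq1$, the grid $G=\{0,\frac1m,\ldots,1\}$, and the
operation $r\oplus s=\min\{1,r+s\}$. Fix also a nonempty set $P$ of atoms,
which may be infinite in this section, and a finite nonempty set $\Omega$ of
nominals disjoint from $P$. Li and Yan require the nominals to name the agents
bijectively. Up to isomorphism, we may therefore identify each agent with its
name. Throughout, $i,j,k$ range over $\Omega$, $r,s$ over $G$, and $p$ over
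$P$.

\begin{definition}[Static network model]
A \emph{structure} is a tuple $M=(\Omega,(\sim_r)_{r\in G},V)$ consisting of
arbitrary binary relations $\sim_r$ on $\Omega$ and a valuation
$V:P\to\wp(\Omega)$. It is a \emph{static network model} if every $\sim_r$ is
reflexive and symmetric and, for all $i,j,k,r,s$,
\[
\begin{gathered}
i\sim_1 j\ \text{(boundedness)},\qquad
i\sim_r j\text{ and }r\leq s\ \Longrightarrow\ i\sim_s j\ \text{(nesting)},\\
i\sim_r j\text{ and }j\sim_s k\ \Longrightarrow\ i\sim_{r\oplus s}k\
\text{(triangle closure)}.
\end{gathered}
\]
\end{definition}

\subsection{Language and semantics}

The \emph{static} formulas form the language $\Lang_0$ with grammar
\[
\varphi::=p\mid i\mid\neg\varphi\mid(\varphi\land\varphi)
\mid\langle r\rangle\varphi\mid @_i\varphi.
\]
The remaining Boolean connectives are abbreviations, as is
$[r]\varphi:=\neg\langle r\rangle\neg\varphi$. Truth is defined in every
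structure:
\begin{center}
\begin{tabular}{@{}lcl@{}}
$M,i\models p$ & iff & $i\in V(p)$\\
$M,i\models j$ & iff & $i=j$\\
$M,i\models\neg\psi$ & iff & $M,i\not\models\psi$\\
$M,i\models\psi\land\chi$ & iff & $M,i\models\psi$ and $M,i\models\chi$\\
$M,i\models\langle r\rangle\psi$ & iff
  & $M,j\models\psi$ for some $j$ with $i\sim_r j$\\
$M,i\models @_j\psi$ & iff & $M,j\models\psi$.
\end{tabular}
\end{center}
Over a class of models, $\Gamma\models\varphi$ means that in each model of the
class, $\varphi$ is true at every agent at which all of $\Gamma$ is true.

\subsection{Axiomatic system $H_0$}

The axioms of $H_0$ are the propositional tautologies and the instances of the
following schemes.
\begin{center}
\begin{tabular}{@{}ll@{\qquad}ll@{}}
\hline
\multicolumn{4}{@{}l}{\textit{Threshold schemes}}\\[2pt]
$[r]\varphi\to\varphi$ & $(T_r)$
  & $\varphi\to[r]\langle r\rangle\varphi$ & $(B_r)$\\
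$[s]\varphi\to[r]\varphi\quad(r\leq s)$ & (Mon)
  & $[r\oplus s]\varphi\to[r][s]\varphi$ & (Tri)\\
$@_i\langle1\rangle j$ & (Bd) & & \\[3pt]
\hline
\multicolumn{4}{@{}l}{\textit{Naming schemes}}\\[2pt]
$@_i\langle r\rangle\varphi\leftrightarrow
  \bigvee_j(@_i\langle r\rangle j\land @_j\varphi)$ & (Paste$_r$)
  & $\bigvee_i i$ & (Name)\\[3pt]
\hline
\multicolumn{4}{@{}l}{\textit{Hybrid schemes}}\\[2pt]
$@_i(\varphi\to\psi)\to(@_i\varphi\to @_i\psi)$ & $(K_@)$
  & $\neg @_i\varphi\leftrightarrow @_i\neg\varphi$ & (Self)\\
$@_i(\varphi\land\psi)\leftrightarrow(@_i\varphi\land @_i\psi)$ & (Conj$_@$)
  & $@_i@_j\varphi\leftrightarrow @_j\varphi$ & (Agree)\\
$@_i i$ & (Ref$_@$)
  & $@_i\neg j\quad(i\neq j)$ & (Dist)\\
$i\to(\varphi\leftrightarrow @_i\varphi)$ & (Locality) & & \\[3pt]
\hline
\end{tabular}
\end{center}
Theorems are generated by modus ponens, necessitation for each $[r]$, and
replacement, which passes from $\vdash\varphi\leftrightarrow\psi$ to
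$\vdash C[\varphi]\leftrightarrow C[\psi]$ for any context $C$. (Li and Yan
also record necessitation for $@_i$ as a derived rule.) We write
$\Gamma\vdash\varphi$ if $\varphi$ follows from $\Gamma$ and the theorems by
modus ponens.

The next definition and the two lemmas after it apply to both logics. In them,
$H$ is either $H_0$ or its extension $\HD$ from Section~4.

\begin{definition}[Complete theory]
A set $\Delta$ of formulas in the language of $H$ is a \emph{complete theory}
of $H$ if, for all $\varphi$ and $\psi$,
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(C1)] $\neg\varphi\in\Delta$ iff $\varphi\notin\Delta$;
\item[(C2)] $\varphi\land\psi\in\Delta$ iff $\varphi\in\Delta$ and
  $\psi\in\Delta$;
\item[(C3)] $\varphi\in\Delta$ iff $\psi\in\Delta$, whenever
  $\vdash_H\varphi\leftrightarrow\psi$.
\end{itemize}
\end{definition}

By (C1) and (C2), membership in $\Delta$ respects all Boolean connectives. By
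(C3), $\Delta$ contains every theorem, since a theorem is provably equivalent
to a tautology. Complete theories are thus the usual maximal consistent sets.
Lindenbaum's lemma, which holds for languages of any cardinality, says that if
$\Gamma\nvdash_H\varphi$, then some complete theory includes
$\Gamma\cup\{\neg\varphi\}$. By (Name), every complete theory $\Delta$
contains a nominal $k$, and (Locality) then gives
\begin{equation}
\chi\in\Delta\quad\text{iff}\quad @_k\chi\in\Delta
\qquad\text{for every formula }\chi.
\label{eq:point}
\end{equation}

\begin{lemma}
\label{lem:shift}
Let $O$ be a unary operator of the language such that $H$ proves
$O\neg\varphi\leftrightarrow\neg O\varphi$ and
$O(\varphi\land\psi)\leftrightarrow(O\varphi\land O\psi)$ for all
$\varphi,\psi$. If $\Delta$ is a complete theory of $H$, then so is
$\Delta^O:=\{\varphi:O\varphi\in\Delta\}$.
\end{lemma}

\begin{proof}
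The two equivalences transfer (C1) and (C2) from $\Delta$ to $\Delta^O$. If
$\vdash_H\varphi\leftrightarrow\psi$, then
$\vdash_H O\varphi\leftrightarrow O\psi$ by replacement, which transfers (C3).
\end{proof}

A complete theory $\Delta$ determines a structure $M_\Delta$ by
\[
i\in V_\Delta(p)\quad\text{iff}\quad @_ip\in\Delta,
\qquad\qquad
i\sim_r j\quad\text{iff}\quad @_i\langle r\rangle j\in\Delta.
\]

\begin{lemma}[Truth lemma]
\label{lem:truth}
For every complete theory $\Delta$ of $H$, every $i\in\Omega$ and every
$\varphi\in\Lang_0$,
\begin{equation}
@_i\varphi\in\Delta\quad\text{iff}\quad M_\Delta,i\models\varphi.
\label{eq:truth}
\end{equation}
In particular, every static theorem of $H$ is true at every agent of
$M_\Delta$.
\end{lemma}

\begin{proof}
For all $\psi,\chi$ in the language of $H$, the definition of $M_\Delta$ and
the indicated axioms give
\begin{center}
\begin{tabular}{@{}lcl@{\qquad}l@{}}
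$@_ip\in\Delta$ & iff & $i\in V_\Delta(p)$ & \\
$@_ij\in\Delta$ & iff & $i=j$ & (Ref$_@$), (Dist), (Self)\\
$@_i\neg\psi\in\Delta$ & iff & $@_i\psi\notin\Delta$ & (Self)\\
$@_i(\psi\land\chi)\in\Delta$ & iff
  & $@_i\psi\in\Delta$ and $@_i\chi\in\Delta$ & (Conj$_@$)\\
$@_i\langle r\rangle\psi\in\Delta$ & iff
  & $@_j\psi\in\Delta$ for some $j$ with $i\sim_r j$ & (Paste$_r$)\\
$@_i@_j\psi\in\Delta$ & iff & $@_j\psi\in\Delta$ & (Agree).
\end{tabular}
\end{center}
These are the six truth clauses, so \eqref{eq:truth} follows by induction on
$\varphi$, for all $i$ at once. By (Self), (Conj$_@$) and
Lemma~\ref{lem:shift}, $\Delta^{@_i}$ is a complete theory and hence contains
every theorem. This gives the second claim.
\end{proof}

\begin{theorem}[Soundness and strong completeness of $H_0$]
\label{thm:static}
Let $\Gamma\cup\{\varphi\}\subseteq\Lang_0$. Then
$\Gamma\vdash_{H_0}\varphi$ iff $\Gamma\models\varphi$ over static network
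models.
\end{theorem}

\begin{proof}
\emph{Soundness.} The schemes $(T_r)$, $(B_r)$, (Mon), (Tri) and (Bd) hold by
reflexivity, symmetry, nesting, triangle closure and boundedness,
respectively. The scheme (Paste$_r$) holds because $@_i\langle r\rangle j$ is
true exactly when $i\sim_r j$. The other schemes hold because $i$ is true at
agent $i$ and nowhere else, and $@_i$ moves evaluation to that agent. The
rules preserve validity, and modus ponens preserves truth at an agent.

\emph{Completeness.} If $\Gamma\nvdash_{H_0}\varphi$, take a complete theory
$\Delta\supseteq\Gamma\cup\{\neg\varphi\}$. By \eqref{eq:point} and
\eqref{eq:truth}, all of $\Delta$ is true at some agent of $M_\Delta$. It
remains to see that $M_\Delta$ is a static network model. By
Lemma~\ref{lem:truth}, each axiom below is true at $i$ in $M_\Delta$, and its
truth there is the condition on its right.
\begin{center}
\begin{tabular}{@{}ll@{\qquad}l@{}}
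$(T_r)$ & $[r]\neg i\to\neg i$ & $i\sim_r i$\\
$(B_r)$ & $i\to[r]\langle r\rangle i$
  & $i\sim_r j$ implies $j\sim_r i$, for all $j$\\
(Mon) & $[s]\neg j\to[r]\neg j\quad(r\leq s)$
  & $i\sim_r j$ implies $i\sim_s j$\\
(Tri) & $[r\oplus s]\neg k\to[r][s]\neg k$
  & $i\sim_r j\sim_s k$ implies $i\sim_{r\oplus s}k$, for all $j$\\
(Bd) & $@_i\langle1\rangle j$ & $i\sim_1 j$
\end{tabular}
\end{center}
Hence $\Gamma\not\models\varphi$.
\end{proof}

\section{Network models and feed updates}

From now on $P$ is finite. The \emph{profile} of agent $i$ in a structure $M$
is $S_M(i):=\{p\in P:i\in V(p)\}$. Profiles are compared by a fixed
pseudometric $\delta:\wp(P)\times\wp(P)\to[0,1]$.

\begin{definition}[Network model]
A structure $M$ is a \emph{network model} if, for all $i,j,r$,
\begin{equation}
i\sim_r j\quad\text{iff}\quad\delta\bigl(S_M(i),S_M(j)\bigr)\leq r.
\label{eq:network}
\end{equation}
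\end{definition}

Li and Yan round $\delta$ up to the grid before comparing it with $r$. As
$r\in G$, this does not affect the comparison, and we omit it. Note that each
valuation belongs to exactly one network model.

\begin{proposition}
\label{prop:network}
Network models satisfy the conditions on static network models.
\end{proposition}

\begin{proof}
Nesting is clear from \eqref{eq:network}. The relations are reflexive and
symmetric because $\delta(S,S)=0$ and $\delta$ is symmetric. The bound
$\delta\leq1$ gives boundedness and, together with the triangle inequality,
triangle closure.
\end{proof}

\begin{definition}[Feed model and update]
A \emph{feed model} $\Act=(E,\pre,\post)$ consists of a finite nonempty set
$E$ and maps $\pre:E\to\Lang_0$ and $\post:E\times P\to\Lang_0$ such that, for
each network model $M$ and agent $i$, exactly one $e_i\in E$ satisfies
$M,i\models\pre(e_i)$. The \emph{update} $M\otimes\Act$ is the network model
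with valuation $V^\otimes(p):=\{i:M,i\models\post(e_i,p)\}$.
\end{definition}

We write $\sim_r^\otimes$ for the relations of $M\otimes\Act$. Since $e_i$ is
the only event whose precondition holds at $i$,
\begin{equation}
i\in V^\otimes(p)\quad\text{iff}\quad
M,i\models\bigwedge_{e\in E}\bigl(\pre(e)\to\post(e,p)\bigr).
\label{eq:update}
\end{equation}

\section{The dynamic logic}

\subsection{Language and semantics}

Fix any collection $\Sigma$ of feed models. The language $\Lang_D$ adds to the
grammar of $\Lang_0$ a unary operator $[\Act]$ for each $\Act\in\Sigma$. It is
interpreted in network models by the six static clauses and
\[
M,i\models[\Act]\psi\quad\text{iff}\quad M\otimes\Act,i\models\psi.
\]
The axioms use three families of static formulas, in which $S$ and $T$ range
over subsets of $P$:
\begin{align*}
\pi_S&:=\bigwedge_{p\in S}p\land\bigwedge_{p\in P\setminus S}\neg p,\\
\Prof_S^{\Act}(i)&:=@_i\bigwedge_{e\in E}\Bigl(\pre(e)\to
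  \Bigl(\bigwedge_{p\in S}\post(e,p)\land
  \bigwedge_{p\in P\setminus S}\neg\post(e,p)\Bigr)\Bigr),\\
\Sim_r^{\Act}(i,j)&:=\bigvee_{\delta(S,T)\leq r}
  \bigl(\Prof_S^{\Act}(i)\land\Prof_T^{\Act}(j)\bigr).
\end{align*}
In any structure, $\pi_S$ is true at exactly the agents with profile $S$. The
other two families enter our proof only in checking soundness.

\subsection{Axiomatic system $\HD$}

The system $\HD$ has the schemes and rules of $H_0$, now ranging over
$\Lang_D$,\footnote{Theorem~\ref{thm:dynamic} also holds if the threshold,
naming and hybrid schemes are given only static instances, because their other
instances are then derivable. Indeed, the reduction schemes push an innermost
$[\Act]$ onto proper subformulas until it disappears. So every formula is
provably equivalent to a static one, and replacement yields each instance of a
scheme from a static instance. Corollary~\ref{cor:redundant} uses the
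convention of the main text.} together with the following schemes for
$\Act\in\Sigma$.
\begin{center}
\begin{tabular}{@{}l@{\qquad}l@{}}
\hline
\multicolumn{2}{@{}l}{\textit{Network scheme}}\\[2pt]
$\langle r\rangle\varphi\leftrightarrow\bigvee_{\delta(S,T)\leq r}
  \bigl(\pi_S\land\bigvee_j @_j(\pi_T\land\varphi)\bigr)$ & (Net$_r$)\\[4pt]
\hline
\multicolumn{2}{@{}l}{\textit{Reduction schemes}}\\[2pt]
$[\Act]p\leftrightarrow\bigwedge_{e\in E}(\pre(e)\to\post(e,p))$
  & (RA-Atom)\\
$[\Act]i\leftrightarrow i$ & (RA-Nom)\\
$[\Act]\neg\varphi\leftrightarrow\neg[\Act]\varphi$ & (RA-Neg)\\
$[\Act](\varphi\land\psi)\leftrightarrow([\Act]\varphi\land[\Act]\psi)$
  & (RA-Conj)\\
$[\Act]@_i\varphi\leftrightarrow @_i[\Act]\varphi$ & (RA-@)\\
$[\Act]\langle r\rangle\varphi\leftrightarrow
  \bigvee_{i,j}\bigl(i\land\Sim_r^{\Act}(i,j)\land @_j[\Act]\varphi\bigr)$
  & (RA-$\Sim_r$)\\[4pt]
\hline
\end{tabular}
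\end{center}

If $\Delta$ is a complete theory of $\HD$, then so is
$\Delta^{[\Act]}=\{\varphi:[\Act]\varphi\in\Delta\}$, by (RA-Neg), (RA-Conj)
and Lemma~\ref{lem:shift}. This operation on theories matches the update of
models.

\begin{lemma}[Update lemma]
\label{lem:update}
For every complete theory $\Delta$ of $\HD$, the structure $M_\Delta$ is a
network model, and $M_{\Delta^{[\Act]}}=M_\Delta\otimes\Act$ for every
$\Act\in\Sigma$.
\end{lemma}

\begin{proof}
The instance of (Net$_r$) in which $\varphi$ is a nominal $k$ is static, so by
Lemma~\ref{lem:truth} it is true at every agent $i$ of $M_\Delta$. There its
left side says that $i\sim_r k$, and its right side says that
$\delta(S_{M_\Delta}(i),S_{M_\Delta}(k))\leq r$. Hence $M_\Delta$ is a network
model.

The same applies to $\Delta^{[\Act]}$. Both sides of the identity are
therefore network models, and it suffices to compare their valuations:
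\begin{align*}
i\in V_{\Delta^{[\Act]}}(p)
&\quad\text{iff}\quad [\Act]@_ip\in\Delta
  &&\text{by definition}\\
&\quad\text{iff}\quad @_i[\Act]p\in\Delta
  &&\text{by (RA-@)}\\
&\quad\text{iff}\quad
  @_i\textstyle\bigwedge_{e\in E}(\pre(e)\to\post(e,p))\in\Delta
  &&\text{by (RA-Atom), replacement.}
\end{align*}
The conjunction is static, so by \eqref{eq:truth} and \eqref{eq:update} the
last condition says that $p$ is true at $i$ in $M_\Delta\otimes\Act$.
\end{proof}

\begin{theorem}[Soundness and strong completeness of $\HD$]
\label{thm:dynamic}
Let $P$ be finite, $\delta$ a pseudometric on $\wp(P)$ with values in $[0,1]$,
and $\Sigma$ any collection of feed models. Let
$\Gamma\cup\{\varphi\}\subseteq\Lang_D$. Then $\Gamma\vdash_{\HD}\varphi$ iff
$\Gamma\models\varphi$ over network models.
\end{theorem}

\begin{proof}
\emph{Soundness.} By Proposition~\ref{prop:network}, the schemes and rules of
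$H_0$ are sound for the reasons given in Theorem~\ref{thm:static}. Replacement
remains sound under $[\Act]$, since a valid equivalence also holds in updated
models. At agent $i$, the right side of (Net$_r$) says that $\varphi$ holds at
some $j$ with $\delta(S_M(i),S_M(j))\leq r$, so this scheme follows from
\eqref{eq:network}. The scheme (RA-Atom) restates \eqref{eq:update}. The
schemes (RA-Nom), (RA-Neg), (RA-Conj) and (RA-@) hold because updating is a
total function on network models that keeps the agents and their names.

For (RA-$\Sim_r$), only the implication for $e_i$ in $\Prof_S^{\Act}(i)$ has a
true antecedent at $i$. So $\Prof_S^{\Act}(i)$ is true in $M$ iff
$S=S_{M\otimes\Act}(i)$, and hence $\Sim_r^{\Act}(i,j)$ is true iff
$i\sim_r^\otimes j$. At an agent $k$, only disjuncts with $i=k$ can hold. Both
sides of the scheme thus say that $M\otimes\Act,j\models\varphi$ for some $j$
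with $k\sim_r^\otimes j$.

\emph{Completeness.} By Lemma~\ref{lem:update}, $M_\Delta$ interprets
$\Lang_D$ whenever $\Delta$ is a complete theory of $\HD$. We extend
\eqref{eq:truth} to $\Lang_D$ by running its induction for all $\Delta$ and
$i$ at once. The six cases in Lemma~\ref{lem:truth} are unchanged, and the
remaining one is
\begin{align*}
@_i[\Act]\psi\in\Delta
&\quad\text{iff}\quad @_i\psi\in\Delta^{[\Act]}
  &&\text{by (RA-@)}\\
&\quad\text{iff}\quad M_{\Delta^{[\Act]}},i\models\psi
  &&\text{by the induction hypothesis}\\
&\quad\text{iff}\quad M_\Delta,i\models[\Act]\psi
  &&\text{by Lemma~\ref{lem:update}.}
\end{align*}
If $\Gamma\nvdash_{\HD}\varphi$, take a complete theory
$\Delta\supseteq\Gamma\cup\{\neg\varphi\}$. By \eqref{eq:point} and the
extended form of \eqref{eq:truth}, all of $\Delta$ is true at some agent of
the network model $M_\Delta$. Hence $\Gamma\not\models\varphi$.
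\end{proof}

\begin{corollary}[Redundant axioms]
\label{cor:redundant}
Delete from $\HD$ the five threshold schemes, $(K_@)$, necessitation, (RA-Nom)
and (RA-$\Sim_r$), and let the remaining schemes and rules range over
$\Lang_D$. The resulting system has the same consequence relation as $\HD$.
\end{corollary}

\begin{proof}
None of the deleted items is used in \eqref{eq:point}, in
Lemmas~\ref{lem:shift}, \ref{lem:truth} and~\ref{lem:update}, or in the
completeness part of Theorem~\ref{thm:dynamic}. These arguments therefore show
that the smaller system is strongly complete, and both systems are sound.
\end{proof}

The two decidability results of Li and Yan can also be obtained without a
translation.

\begin{proposition}[Decidability]
Satisfiability and validity are decidable for $\Lang_0$ over static network
models, even if $P$ is infinite. They are decidable for $\Lang_D$ over network
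models if $P$ is finite, $\Sigma$ is a finite collection of effectively
presented feed models, and the comparisons $\delta(S,T)\leq r$ are decidable.
\end{proposition}

\begin{proof}
The truth of a static formula depends only on the relations and on the
valuation of the atoms it contains. There are finitely many choices for these.
List those that meet the frame conditions, and evaluate the formula at every
agent of each. For $\Lang_D$, list the $2^{|P|\,|\Omega|}$ network models. The
hypotheses make their relations and updates computable, so the truth clauses
evaluate any formula at any of their agents.
\end{proof}

\section{Conclusion}

We reproved the soundness and strong completeness theorems of
\citet{liyan2026} under their original assumptions. In both logics, the
countermodel was read directly off a complete theory, and the truth lemma
itself supplied the conditions on its relations. In the dynamic logic, updating
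a theory agreed with updating its model, which we checked on atoms alone
because a network model is determined by its valuation. For the same reason,
the system needs no axiom describing the updated relations.

\end{document}
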